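# A Three-Halves Law for Least-Squares Event-Triggered Parameterized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered parameterized control, a packet carries the coefficients of a least-squares fit to a predicted control signal. We ask what polynomial degree makes one packet last for a long time $\tau$. We consider disturbance-free analytic plants with an exponentially stable closed loop, a stabilizing relative threshold, and a fitting horizon $T=c\tau$ with $c\ge1$ fixed. If the predicted signal is not an entire function of time, the least degree from which on every fit lasts for time $\tau$ has order $\tau^{3/2}$, in the sense of the upper limit. For linear loops it is $O(\tau)$. We bound the leading constant using the closed-loop decay rate, the open-loop growth rate and the complex-time singularities of the signal, and we determine it exactly under additional conditions. The superlinear growth comes from the fitting rule. With another choice of coefficients, degree $O(\tau)$ suffices on any compact subset of the region of attraction, and a finite non-polynomial basis makes a single packet last forever.

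## I. INTRODUCTION

Event-triggered parameterized control (ETPC) uses longer packets in order to send fewer of them. In the scheme of Rajan and Tallapragada [1], the controller simulates the ideal closed loop over a horizon $T$, fits the resulting input by least squares, and transmits the coefficients. The value of the scheme depends on how much time the additional coefficients buy. We study this for the polynomial basis, and find that the answer is governed by the singularities of the predicted input in complex time.

### A. Literature Review

Relative thresholds for event-triggered control were analyzed in [2]. Time-varying inputs between transmissions occur in generalized holds [3] and in model-based control [4], where the actuator runs a copy of the plant. ETPC was introduced for linear systems in [5]. The nonlinear version [1] guarantees ultimate boundedness and a positive minimum inter-event time (IET). Its simulations show IETs that increase with the degree and decrease with $T$, and it leaves the choice of $T$ open. The later discrete-time design [6] guarantees a prescribed IET when a matrix inequality is feasible. We know of no earlier growth law for the IET of the scheme in [1].

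Polynomial approximation of a single exponential on a long interval is treated sharply in [7]. Balancing a convergence ellipse against an exponential tail is familiar from domain truncation in spectral methods [8], and parabolas are the convergence domains of Laguerre series [9]. These ideas suggest our exponent. They do not give the IET, because the fitted input drives a possibly unstable plant in open loop, and the trigger compares it with the feedback at the actual state.

Our proofs also borrow Bernstein's approximation theorems [10], the classical treatment of overconvergence [11], the Aubin–Nitsche duality argument [12], integration from infinity [13] and Carleman linearization [14].

### B. Contributions

The results concern disturbance-free systems satisfying (A1) and (A2) below.

- If the predicted input is not entire, the critical degree has order $\tau\sqrt T$ for $T=c\tau$ with $c\ge1$, in the sense of the upper limit. For $c<1$ it is eventually infinite.
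- We find the exact constant in three cases: the open-loop linearization has no exponential growth; the fit is relaxed at the initial time and that growth is moderate; or the fit is exact at the initial time and an excitation condition holds. In these cases the upper limit is a limit if one of the nearest singularities is isolated.
- Relaxing the initial constraint in [1] can halve the required degree. We give a family of plants for which it asymptotically does so.
- With different coefficients, degree $O(\tau)$ suffices, and a finite basis of exponential polynomials gives an infinite IET. Both hold uniformly on compact subsets of the region of attraction, even for unstable plants.

### C. Notation

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. The uniform norm, $L^2$ norm and inner product on $[0,T]$ are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The orthonormal Legendre polynomials on $[0,T]$ are $\ell_j$. For $v>0$, let
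$$\mathcal P_v:=\{w^2:\ w\in\mathbb C,\ |\operatorname{Im}w|<v\}.$$
This is the convex region inside a parabola that surrounds $[0,\infty)$. The letter $C$ denotes constants independent of $\tau$, $T$ and the degree.

## II. PROBLEM SETUP

This section recalls the controller of [1] and defines the quantity to be studied.

### System Dynamics and Control Law

Consider the plant $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and an ideal feedback $\gamma$. Suppose an event occurs at time $0$ in a fixed state $x_0\neq0$. The controller computes
$$\dot{\hat x}=f(\hat x,\gamma(\hat x)),\qquad \hat x(0)=x_0,\qquad \hat u:=\gamma(\hat x).$$
It sends the polynomial $u_q$ whose $i$th component solves
$$\min_{\deg P\le q}\ \int_0^T|P(t)-\hat u_i(t)|^2dt\quad\text{s.t.}\quad |P(0)-\hat u_i(0)|\le\eta. \tag{1}$$
We call the fit *pinned* if $\eta=0$ and *relaxed* if $\eta>0$. Both are allowed in [1]. The actuator applies $u_q$ until the time
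$$t_1(q,T):=\inf\{t>0:\ \|u_q(t)-\gamma(x(t))\|\ge\sigma\|x(t)\|\}, \tag{2}$$
where $\sigma>0$ is fixed. This is the triggering rule of [1] for quadratic gains and zero disturbance, with its constants collected in $\sigma$.

### Assumptions

**(A1)** The maps $f$ and $\gamma$ are real analytic and vanish at the origin. The Jacobian $F$ of $x\mapsto f(x,\gamma(x))$ at the origin is Hurwitz.

**(A2)** There are $C_0,\kappa_0>0$ such that every solution from $x_0$ with $\|u-\gamma(x)\|\le\sigma\|x\|$ on $[0,t]$ satisfies
$$\|x(t)\|\le C_0e^{-\kappa_0(t-s)}\|x(s)\|,\qquad 0\le s\le t.$$

The design in [1] ensures (A2) when its comparison functions are quadratic.

Let $A(t)$ and $B(t)$ be the Jacobians of $f$ in $x$ and $u$ at $(\hat x(t),\hat u(t))$. Let $\Psi(t,s)$ be the transition matrix of $A(t)$, and put $A_\infty:=\partial_xf(0,0)$. Define
$$\kappa:=-\lim_{t\to\infty}\frac{\ln\|\hat x(t)\|}{t},\qquad a:=\max\{0,\ \operatorname{Re}\lambda:\ \lambda\in\operatorname{spec}A_\infty\}.$$
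By Perron's theorem [13], the limit exists and $-\kappa$ is the real part of an eigenvalue of $F$.

The *width* of a function on $[0,\infty)$ is the supremum of those $v$ for which it extends holomorphically to $\mathcal P_v$. Let $y$ be the width of $\hat u$, and let $y_1\le y$ be the width of the triple $(\hat u,A,B)$. Thus $y=\infty$ exactly when $\hat u$ is entire. Otherwise $y=|\operatorname{Im}\sqrt{t_*}|$, where $t_*$ is a singularity first met by the expanding parabolas. We call such a singularity *isolated* if the function continues analytically from $\mathcal P_y$ along every path in a punctured disc around it.

The next condition is used only where stated.

**(A3)** As $t\to\infty$, $\|\Psi(t,0)B(0)b\|\ge e^{at-o(t)}\|b\|$ uniformly in $b\in\mathbb R^m$.

It says that an impulse at time $0$ excites the fastest open-loop growth. For $m=1$ and $a>0$, it only excludes $B(0)$ from a proper subspace.

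### Objective

We seek the growth, as $\tau\to\infty$, of the *critical degree*
$$p^*(\tau,T):=\min\{p:\ t_1(q,T)\ge\tau\ \text{ for all }q\ge p\},$$
where $\min\emptyset=\infty$. Requiring all higher degrees to work excludes successes caused by an accidental cancellation at one degree.

## III. ANALYSIS AND REDESIGN OF THE EVENT-TRIGGERED CONTROLLER

We first study the fitting error and then its effect on the plant. This leads to the main theorem, after which we change the choice of coefficients.

### A. Control Law

We use three classical estimates [9], [10]. If $P$ is a polynomial of degree at most $q$, then
$$\|P\|_\infty\le(q+1)T^{-1/2}\|P\|_2,\qquad \|P(T\sin^2\zeta)\|\le e^{2q|\operatorname{Im}\zeta|}\|P\|_\infty . \tag{3}$$
Next, let $h$ be holomorphic and bounded by $M$ on the ellipse
$$\mathcal E_v:=\{T\sin^2\zeta:\ |\operatorname{Im}\zeta|\le v/\sqrt T\}.$$
Then $h(T\sin^2\zeta)=\sum_kc_k\cos2k\zeta$. The sum over $k\le q$ is a polynomial $S_qh$ of degree at most $q$ in $t$, and
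$$\|c_k\|\le2Me^{-2kv/\sqrt T},\qquad \|h-S_qh\|_\infty\le\frac{M\sqrt T}{v}\,e^{-2qv/\sqrt T}. \tag{4}$$
On $\mathcal E_v$ we have $|\operatorname{Im}\sqrt t|\le\sqrt T\sinh(v/\sqrt T)$. Hence, for fixed $v'>v$ and large $T$, the ellipse lies in $\mathcal P_{v'}$. It also lies within distance $C\sqrt T$ of $[0,T]$.

Call a real analytic function on $[0,\infty)$ *admissible* if it has a bounded holomorphic extension to some sector $\{|\arg(t-t_0)|<\theta_0\}$, with $t_0\ge0$ and $0<\theta_0<\pi/2$.

**Lemma 1.** *An admissible function has positive width and is bounded on $\mathcal P_v$ for every $v$ below its width. Under (A1) and (A2), the functions $\hat u$, $A$ and $B$ are admissible.*

*Proof.* For small $v$, the region $\mathcal P_v$ is covered by the sector and a thin convex neighborhood of $[0,t_0+1]$. For every $v$, the part of $\mathcal P_v$ outside the sector is bounded. All these sets are convex, so the extensions agree on overlaps. This proves the first claim.

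A strict Hermitian Lyapunov function for $F$ is also one for $e^{i\theta}F$ when $|\theta|\le\theta_0$ and $\theta_0$ is small. A small complex sublevel set is therefore invariant under the complexified closed loop along all these time directions. It contains $\hat x(t_0)$ for some $t_0$. So $\hat x$ extends to the sector with values in this set, which gives the second claim. ∎

**Lemma 2.** *Let $h$ be admissible with finite width $y$. Fix $\lambda>0$, let $p=\lceil\lambda T^{3/2}\rceil$, and let $d(T)$ be the $L^2(0,T)$ distance from $h$ to the polynomials of degree at most $p$. For each $y'>y$, the inequality*
$$d(T)\le e^{-2y'\lambda T} \tag{5}$$
*fails for arbitrarily large $T$. If $h$ has an isolated singularity on $\partial\mathcal P_y$, it fails for all large $T$.*

*Proof.* Suppose (5) holds for some large $T$, with best approximant $Q_T$. By (4), $\|h-S_{2p}h\|_\infty\le e^{-4y\lambda T+o(T)}$. Apply (3) to $Q_T-S_{2p}h$. After decreasing $y'$ while keeping $y'>y$, we obtain
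$$\|h-Q_T\|_\infty\le e^{-2y'\lambda T}. \tag{6}$$

Suppose first that this holds for all large integers $T=j$. By (3),
$$\|(Q_{j+1}-Q_j)(w^2)\|\le\exp\big(2\lambda j\,(|\operatorname{Im}w|-y'+o(1))\big),$$
locally uniformly in $w$. Thus $Q_j$ converges on $\mathcal P_{y'}$ to a holomorphic extension of $h$. This contradicts the definition of $y$.

Now let $w_0^2$ be an isolated singularity, with $\operatorname{Im}w_0=y$, and suppose (6) holds along a sequence $T\to\infty$. Glue the strip $0<\operatorname{Im}w<y$ to the self-overlapping sector
$$w=w_0-i\rho e^{i\theta},\qquad 0<\rho<\rho_0,\quad|\theta|<3\pi/2,$$
along the part $|\theta|<\pi/2$. For small $\rho_0$, the function $H(w)=h(w^2)$ continues to the resulting surface. On the added part, $\operatorname{Im}w\ge y$. Put $\xi=2p/\sqrt T$ and
$$g_T(w):=\big(H(w)-Q_T(w^2)\big)e^{i\xi(w-w_0)}.$$

We claim that $\|g_T\|\le e^{o(\xi)}$ on compact subsets of the surface, with the real axis included. Fix a small $\varepsilon>0$ and use (4) with $v=y-\varepsilon$. Where $\operatorname{Im}w\le y-2\varepsilon$, sum the terms of the series with $k>p$. Elsewhere, sum the terms with $k\le p$ and use that $H$ is locally bounded. In both cases, for large $T$,
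$$\|H(w)-(S_ph)(w^2)\|\le e^{\xi(\operatorname{Im}w-y+3\varepsilon)}.$$
By (3), (4) and (6), the polynomial $S_ph-Q_T$ satisfies the same bound. This proves the claim.

On real segments, (6) gives $\|g_T\|\le e^{-(y'-y)\xi+o(\xi)}$. The two-constants theorem [15] carries exponential smallness to every compact subset of the connected surface. In particular, for some $b>0$, we have $\|g_T\|\le e^{-b\xi}$ on the arc $\rho=\rho_1:=\rho_0/2$, $|\theta|\le5\pi/4$.

Apply the maximum principle on $\rho_2\le\rho\le\rho_1$, $|\theta|\le5\pi/4$. It gives
$$\xi^{-1}\ln\|g_T\|\le-b(\rho/\rho_1)^{2/5}\cos(2\theta/5)+b(\rho_2/\rho_1)^{2/5}+o(1).$$
Since $\rho_2>0$ is arbitrary, for fixed $\rho$ and $|\theta|\le\pi$ we get
$$\xi^{-1}\ln\|H(w)-Q_T(w^2)\|\le\rho-b(\rho/\rho_1)^{2/5}\cos(2\pi/5)+o(1).$$
The right side is negative for small $\rho$. So the polynomials $Q_T(w^2)$ converge uniformly on a full circle around $w_0$, and hence inside it. Their limit extends $H$ across $w_0$, a contradiction. ∎

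For the next three lemmas, assume (A1), (A2) and $y<\infty$. Fix $c\ge1$ and $\omega>0$, and set
$$T=c\tau,\qquad p=\Big\lceil\frac{\omega\,\tau\sqrt T}{2y}\Big\rceil,\qquad E=e^{-\omega\tau}. \tag{7}$$
This is the setting of Lemma 2 with $\lambda=\omega/(2yc)$. Write
$$r_q:=u_q-\hat u,\qquad I_q:=\int_0^Tr_q\,dt,\qquad \delta:=x-\hat x,$$
where $x$ is the response to $u_q$ from $x_0$. All estimates are for large $\tau$ and are uniform in $q\ge p$.

**Lemma 3.** *The following statements hold.*

1. *$\|r_q\|_\infty\le Ee^{o(\tau)}$.*
2. *$\int_0^TPr_q\,dt=P(0)I_q$ for every polynomial $P$ of degree at most $q$. For the relaxed fit, $I_q=0$.*
3. *For $q>p$, we have $u_q-u_{q-1}=b_q\phi_q$, where $b_q\in\mathbb R^m$ and $\phi_q$ is a scalar polynomial with $\|\phi_q\|_2=1$. For fixed $\beta\in(0,1)$, the norm of $\phi_q$ in $L^2(\beta\tau,\tau)$ is bounded away from zero. For the pinned fit, $|\int_0^T\phi_q\,dt|\ge q^{-2}$.*

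*Proof.* The polynomial $S_q\hat u+\hat u(0)-(S_q\hat u)(0)$ is feasible in (1). Optimality, (3) and (4) therefore give, for each $v<y$,
$$\|r_q\|_\infty\le C(q+1)\|\hat u-S_q\hat u\|_\infty\le C(q+1)\sqrt T\,e^{-2qv/\sqrt T}. \tag{8}$$
The last expression decreases for $q\ge p$, which proves 1).

If $\eta>0$, the constraint is now inactive, so $r_q$ is orthogonal to all polynomials of degree at most $q$. If $\eta=0$, it is orthogonal to those that vanish at $0$. This proves 2).

For the relaxed fit, $\phi_q=\ell_q$. Laplace's asymptotic formula [9] shows that the integral of $\ell_q^2$ over a fixed fraction of $[0,T]$ tends to the positive arcsine measure of that fraction.

For the pinned fit, $u_q-\hat u(0)$ is the projection of $\hat u-\hat u(0)$ onto the polynomials of degree at most $q$ that vanish at $0$. Let $K(t)=\sum_{j<q}\ell_j(0)\ell_j(t)$. Then $\ell_q(0)^2=(2q+1)/T$, $K(0)=q^2/T$, and $\langle K,P\rangle=P(0)$ for $\deg P<q$. The unit vector added to the projection space at degree $q$ is therefore
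$$\phi_q=\frac q{q+1}\Big(\ell_q-\frac{\ell_q(0)}{K(0)}K\Big).$$
It satisfies $\|\phi_q-\ell_q\|_2\to0$ and $|\int_0^T\phi_q\,dt|=\sqrt{(2q+1)T}/(q(q+1))$. This proves 3). ∎

### B. Analysis of the Event-Triggered Control System

An unstable plant can amplify an input error by $e^{at}$. The next lemma shows that the amplified part of a least-squares error is, to leading order, an impulse of size $I_q$ at time $0$. The relaxed fit has no such impulse.

**Lemma 4.** *Fix $\mu\in(0,y_1/y)$. Put $\nu=\mu$ for the relaxed fit and $\nu=0$ for the pinned fit, and suppose $(1+\nu)\omega>a$. Then $x$ exists on $[0,\tau]$ and satisfies there*
$$\|\delta(t)\|\le e^{o(\tau)}W(t),\qquad W(t):=E+E^{1+\nu}e^{at}. \tag{9}$$
*If the fit is pinned and $a>0$, then for some $\varepsilon>0$,*
$$\|\delta(\tau)-\Psi(\tau,0)B(0)I_q\|\le Ee^{(a-\varepsilon)\tau}. \tag{10}$$

*Proof.* Since $A(t)\to A_\infty$, we have $\|\Psi(t,s)\|\le e^{a(t-s)+o(\tau)}$ for $0\le s\le t\le T$. For either order of $s$ and $t$, we have $\|\Psi(t,s)\|\le e^{C|t-s|}$. As long as $\|\delta\|\le1$,
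$$\delta(t)=J(t)+\int_0^t\Psi(t,s)\,O\big(\|\delta(s)\|^2+\|r_q(s)\|^2\big)\,ds, \tag{11}$$
where $J(t):=\int_0^t\Psi(t,s)B(s)r_q(s)\,ds$.

We first estimate $J$. Fix $t\in(0,\tau]$ and define
$$\chi(s):=\tfrac12\operatorname{erfc}\big((s-t)/T^{1/4}\big),\qquad G(s):=\chi(s)\Psi(t,s)B(s).$$
The bound $|\operatorname{erfc}z|\le|e^{-z^2}|$ for $\operatorname{Re}z\ge0$ gives
$$|\chi(s)-\mathbf 1_{\{\operatorname{Re}s<t\}}|\le\exp\frac{(\operatorname{Im}s)^2-(\operatorname{Re}s-t)^2}{\sqrt T}. \tag{12}$$
Also, $\sup_{\rho\ge0}(C\rho-\rho^2/\sqrt T)=O(\sqrt T)$. Hence
$$\|G(s)-\mathbf 1_{\{s<t\}}\Psi(t,s)B(s)\|\le e^{o(\tau)},\qquad s\in[0,T]. \tag{13}$$

By Lemma 1, $A$ and $B$ are holomorphic and uniformly bounded on $\mathcal E_{\mu y}$. The equation $\partial_s\Psi=-\Psi A(s)$ extends $\Psi(t,\cdot)$ to this ellipse. It gives $\|\Psi(t,s)\|\le e^{C\sqrt T}\|\Psi(t,s')\|$, where $s'$ is the point of $[0,T]$ nearest to $s$. Since $(\operatorname{Im}s)^2\le CT$ on the ellipse, (12) yields $\|G\|\le e^{at+o(\tau)}$ there. By (4),
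$$\|G-S_pG\|_\infty\le E^\mu e^{at+o(\tau)}. \tag{14}$$
Lemma 3 gives $\int_0^T(S_pG)r_q\,ds=(S_pG)(0)I_q$ and $\|I_q\|\le Ee^{o(\tau)}$. Using (13) and (14), both under the integral and at $s=0$, we obtain
$$\|J(t)-\Psi(t,0)B(0)I_q\|\le e^{o(\tau)}\big(E+E^{1+\mu}e^{at}\big). \tag{15}$$
In particular, $\|J(t)\|\le e^{o(\tau)}W(t)$ for both fits.

It remains to control the nonlinear term. Both $W(\tau)$ and $E^{1-\nu}$ are exponentially small in $\tau$. Fix a small $\varepsilon'>0$ and suppose $\|\delta\|\le e^{\varepsilon'\tau}W$ on $[0,t]$. Then $\|\delta\|\le1$, and the integral in (11) is at most
$$e^{2\varepsilon'\tau+o(\tau)}\int_0^te^{a(t-s)}W(s)^2ds\ \le\ e^{2\varepsilon'\tau+o(\tau)}\big(E^{1-\nu}+W(\tau)\big)W(t)\ \le\ e^{-\varepsilon'\tau}W(t).$$
So $\|\delta(t)\|\le e^{o(\tau)}W(t)$, which strictly improves the assumed bound. Since $\delta(0)=0$, continuity gives (9) on all of $[0,\tau]$. The last display and (15) give (10). ∎

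The absence of events forces decay only at the rate $\kappa_0$ of (A2), which may be smaller than $\kappa$. The following lemma recovers $\kappa$.

**Lemma 5.** *Fix $0<\alpha<\beta\le1$. If $q\ge p$ and $t_1(q,T)\ge\tau$, then for $t\in[\beta\tau,\tau]$,*
$$\|x(t)\|\le\exp\big(-[\min\{\kappa\alpha,\omega\}+\kappa_0(\beta-\alpha)]\tau+o(\tau)\big). \tag{16}$$
*If also $\omega\ge\kappa$, then $\|\delta(\tau)\|\le e^{-\kappa\tau+o(\tau)}$.*

*Proof.* By (A2), the signals $x,u_q,\hat x,\hat u$ are bounded by $Ce^{-\kappa_0s}$ for $s\in[0,\tau]$. Hence
$$\dot\delta=A_\infty\delta+g,\qquad\|g(s)\|\le Ce^{-\kappa_0s}\|\delta(s)\|+C\|r_q\|_\infty.$$
Let $\Pi_+$ be the spectral projection of $A_\infty$ for the open right half-plane, and let $\Pi_-=I-\Pi_+$. For $s_0\le s\le t$,
$$\begin{aligned}\delta(s)={}&e^{A_\infty(s-s_0)}\Pi_-\delta(s_0)+\int_{s_0}^se^{A_\infty(s-\rho)}\Pi_-g(\rho)\,d\rho\\&+e^{A_\infty(s-t)}\Pi_+\delta(t)-\int_s^te^{A_\infty(s-\rho)}\Pi_+g(\rho)\,d\rho.\end{aligned}$$
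All four matrix kernels are bounded by $C(1+s)^n$. Thus $D:=\max_{[s_0,t]}(1+s)^{-n}\|\delta(s)\|$ satisfies
$$D\le C\big(\|\delta(s_0)\|+\|\delta(t)\|+\tau\|r_q\|_\infty\big)+CD\int_{s_0}^\infty(1+\rho)^ne^{-\kappa_0\rho}d\rho.$$
Fix $s_0$ so large that the last term is at most $D/2$. Gronwall's inequality gives $\|\delta(s_0)\|\le C\|r_q\|_\infty$. Therefore
$$\|\delta(\alpha\tau)\|\le C\tau^{n+1}\big(\|r_q\|_\infty+\|x(t)\|+\|\hat x(t)\|\big).$$
Insert this into the bound
$$\|x(t)\|\le C_0e^{-\kappa_0(\beta-\alpha)\tau}\big(\|\hat x(\alpha\tau)\|+\|\delta(\alpha\tau)\|\big)$$
from (A2). For large $\tau$, the term containing $\|x(t)\|$ is absorbed on the left, and (16) follows. For the last claim, take $\beta=1$ and let $\alpha\uparrow1$. ∎

We can now state the main result.

**Theorem 6** (Three-halves law). *Assume (A1) and (A2), and suppose $\hat u$ is not entire. Fix $c\ge1$ and define $\Omega(\tau)$ by*
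$$p^*(\tau,c\tau)=\Omega(\tau)\,\frac{\sqrt c}{2y}\,\tau^{3/2}.$$
*As $\tau\to\infty$, the following hold.*

1. *For either fit, $\kappa\le\limsup\Omega\le\kappa+a$.*
2. *For the pinned fit under (A3), $\limsup\Omega=\kappa+a$.*
3. *For the relaxed fit,*
$$\limsup\Omega\le\max\Big\{\kappa,\ \frac{(\kappa+a)\,y}{y+y_1}\Big\}.$$
*In particular, $\limsup\Omega=\kappa$ if $ay\le\kappa y_1$.*
4. *If $\hat u$ has an isolated singularity on $\partial\mathcal P_y$, the lower bounds in 1) and 2) also hold for $\liminf\Omega$.*

*Proof.* We begin with the upper bounds. Let $\omega$ exceed $\kappa+a$ for the pinned fit, or the bound in 3) for the relaxed fit. Choose $\mu$ in Lemma 4 so that $(1+\nu)\omega>\kappa+a$. Since also $\omega>\kappa$, Lemmas 3 and 4 give an $\varepsilon>0$ such that
$$\|r_q(t)\|+\|\delta(t)\|\le e^{-(\kappa+\varepsilon)\tau},\qquad 0\le t\le\tau,\quad q\ge p.$$
On the same interval, $\|\hat x(t)\|\ge e^{-\kappa\tau-o(\tau)}$. Hence
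$$\|u_q-\gamma(x)\|\le\|r_q\|+C\|\delta\|<\sigma\|x\|.$$
Thus $p^*\le p$ for all large $\tau$, which proves all the upper bounds.

For the lower bounds, suppose $p^*\le p$, with $\omega$ below the claimed value. We show that for some fixed $\varepsilon>0$,
$$\|b_q\|\le Ee^{-\varepsilon\tau},\qquad p<q\le2p. \tag{17}$$

For 1), let $\omega<\kappa$. Apply Lemma 5 with $\alpha=\omega/\kappa$ and $\beta=(1+\alpha)/2$. Before an event we have $\|u_q\|\le C\|x\|$, so every $q\ge p$ satisfies
$$\|u_q(t)\|\le Ee^{-\kappa_0(\beta-\alpha)\tau+o(\tau)},\qquad t\in[\beta\tau,\tau].$$
Subtracting consecutive degrees and using Lemma 3 gives (17).

For 2), we may assume $a>0$, since otherwise 1) applies. It suffices to treat $\max\{\kappa,a\}<\omega<\kappa+a$. Lemma 5, (10) and (A3) give
$$\|I_q\|\le e^{-(\kappa+a)\tau+o(\tau)}+Ee^{-\varepsilon\tau+o(\tau)}.$$
Since $I_q-I_{q-1}=b_q\int_0^T\phi_q\,dt$, Lemma 3 again gives (17), with a smaller $\varepsilon$.

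Finally, (8) gives $\|r_{2p}\|_2\le E^2e^{o(\tau)}$. By (17), for some fixed $\varepsilon'>0$,
$$\|r_p\|_2\le\|r_{2p}\|_2+\sum_{p<q\le2p}\|b_q\|\le Ee^{-\varepsilon'\tau}.$$
This is (5) for $h=\hat u$ and $y'=y(1+\varepsilon'/\omega)$. By Lemma 2, the assumption $p^*\le p$ must therefore fail for arbitrarily large $\tau$. If there is an isolated singularity, it fails for all large $\tau$. ∎

The theorem shows that a horizon longer than the target costs a factor $\sqrt c$ in the degree. A much shorter horizon cannot be compensated for by raising the degree.

**Proposition 7** (Short horizons). *Assume (A1) and (A2). Let $R$ be the radius of convergence of the Taylor series of $\hat u$ at $0$. If $\tau>T+R$, then $p^*(\tau,T)=\infty$.*

*Proof.* Fix $T$. By (8) with a small $v$, the polynomials $u_q$ converge uniformly to $\hat u$ on $[0,T]$. Hence $u_q-u_{q-1}=b_q\phi_q$ for large $q$, as in Lemma 3. Each $\phi_q$ is a Legendre polynomial or $t$ times a Jacobi polynomial for the weight $t^2$. So $|\phi_q(\tau)|^{1/q}\to e^{2|\operatorname{Im}\zeta|}$, where $\tau=T\sin^2\zeta$ [9].

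If $p^*<\infty$, then (A2) bounds $u_q(\tau)$, and therefore $b_q\phi_q(\tau)$, uniformly for large $q$. By (3), $u_q$ then converges inside the ellipse through $\tau$ with foci $0$ and $T$. This ellipse contains the disc $|t|<\tau-T$, so $R\ge\tau-T$. ∎

**Remark 8** (Choice of the horizon). Suppose Theorem 6 gives a limit $\Omega_\infty$. Then the best fixed ratio $T/\tau$ is $1$. Equivalently, for a large degree $p$, both the horizon and the guaranteed IET are asymptotic to
$$\big(2yp/\Omega_\infty\big)^{2/3}.$$
The threshold $\sigma$ does not enter at this order. •

**Remark 9** (Entire signals). The estimate (9) with $\nu=0$ uses only the bound $\|r_q\|_\infty\le Ee^{o(\tau)}$. If $\hat u$ is entire, (8) holds for every $v$, so $p^*(\tau,c\tau)=o(\tau^{3/2})$. If $\hat u$ is an exponential polynomial, its Taylor polynomial of degree $q\ge CT$ has error at most $e^{-q}$ on $[0,T]$. Using it in place of $S_q\hat u$ gives $p^*(\tau,c\tau)=O(\tau)$. This covers linear plants with linear feedback. •

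### C. Redesign of the Control Law

The fit (1) minimizes an absolute error, whereas the rule (2) tests a relative one. We now let the error decay with time, and we approximate the ideal input of a slightly different initial state.

**Theorem 10** (Linear degree and infinite IET). *Assume (A1). Let $X$ be a compact subset of the region of attraction of the ideal closed loop, and let $\sigma>0$.*

1. *There is a finite set $\Phi$ of real exponential polynomials such that, from every $x_0\in X\setminus\{0\}$, some input with components in $\operatorname{span}\Phi$ never triggers (2).*
2. *There is $C$ such that, for every $\tau\ge1$ and $x_0\in X\setminus\{0\}$, some polynomial input of degree at most $C\tau$ does not trigger (2) before time $\tau$.*

*Proof.* Choose a compact subset $Y$ of the region of attraction whose interior contains $X$. Write $\hat x(t,z)$ and $\hat u(t,z)$ for the ideal signals from $z\in Y$. They satisfy $\|\hat x(t,z)\|\le C\|z\|e^{-\kappa_1t}$ for some $\kappa_1>0$. Let $L$ be a Lipschitz constant for $f$, $\gamma$ and $f(\cdot,\gamma(\cdot))$ on balls that contain all these signals with a margin of $1$. Put $M=2L$.

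*Step 1: Matching the initial state.* Let $\tau\in(0,\infty]$ and let $\varepsilon\le1/4$ be small. Suppose $v$ is continuous on $[0,\tau)\times Y$ and
$$\|v(t,z)-\hat u(t,z)\|\le\varepsilon\|z\|e^{-Mt}. \tag{18}$$
Consider the continuous functions $w$ with $\|w(t,z)\|\le\varepsilon\|z\|e^{-Mt}$. The map
$$w\mapsto-\int_t^\tau\big[f(\hat x+w,v)-f(\hat x,\hat u)\big]\,ds$$
preserves this set, because $2L/M=1$. It contracts by the factor $1/2$ in the norm $\sup e^{Mt}\|w\|$. Its fixed point gives a solution $x=\hat x+w$ of $\dot x=f(x,v)$.

Since $\|\hat x(t,z)\|\ge\|z\|e^{-Lt}$, we have $\|x\|\ge\frac12\|z\|e^{-Mt}$. For $z\ne0$ and small $\varepsilon$, it follows that
$$\|v-\gamma(x)\|\le2(1+L)\varepsilon\|x\|<\sigma\|x\|.$$
For small $\varepsilon$, the ball $\|z-x_0\|\le2\varepsilon\|x_0\|$ lies in $Y\setminus\{0\}$, and $z\mapsto x_0-w(0,z)$ maps it into itself. Brouwer's theorem gives a $z$ with $z+w(0,z)=x_0$. Applied from $x_0$, the input $v(\cdot,z)$ therefore causes no event before $\tau$.

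*Step 2: Constructing the basis.* Choose $N$ with $(N+1)\kappa_1\ge M+1$. Let $Z$ be the vector of monomials in $\hat x$ of degrees $1,\dots,N$. Taylor's theorem gives constant matrices $\mathcal A$ and $\mathcal C$ with
$$\dot Z=\mathcal AZ+O\big(\|z\|e^{-(M+1)t}\big),\qquad\hat u=\mathcal CZ+O\big(\|z\|e^{-(M+1)t}\big).$$
Choose $M'\in(M,M+1)$ so that no eigenvalue of $\mathcal A$ has real part $-M'$. Integrate the forcing from $0$ on the spectral subspace to the left of this line, and from $\infty$ on the complementary one. This gives
$$\hat u(t,z)=\mathcal Ce^{\mathcal At}k(z)+e^{-Mt}h(t,z),$$
where $k$ and $h$ are continuous, $\|k(z)\|\le C\|z\|$, and $\|h(t,z)\|\le C\|z\|e^{-(M'-M)t}$.

The functions $h(\cdot,z)/\|z\|$, $z\neq0$, are uniformly Lipschitz on bounded intervals and tend to zero uniformly. As functions of $e^{-t}\in[0,1]$, they are thus bounded and equicontinuous. Their Bernstein polynomials of one fixed degree approximate them all within $\varepsilon/2$.

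Replacing $h$ by its Bernstein polynomial gives a $v$ that satisfies (18) on $[0,\infty)$ with $\varepsilon/2$. Its components are combinations of finitely many fixed exponential polynomials, with coefficients that are continuous in $z$ and $O(\|z\|)$. Step 1 with $\tau=\infty$ proves 1).

For 2), replace each basis function by its Taylor polynomial of degree $\lfloor C\tau\rfloor$. These functions have exponential type. For large $C$, the change in $v$ on $[0,\tau]$ is therefore at most $\frac\varepsilon2\|z\|e^{-M\tau}$. So (18) holds and Step 1 applies. ∎

**Remark 11** (Linear growth is optimal). Assume (A2) and $\|\gamma(x_0)\|>\sigma\|x_0\|$. An input with no event before $\tau$ satisfies $\|u(0)\|\ge\|\gamma(x_0)\|-\sigma\|x_0\|$, and $\|u\|\le Ce^{-\kappa_0\tau/2}$ on $[\tau/2,\tau]$. If it is a polynomial of degree $q$, the second estimate in (3), applied to this interval, gives $\|u(0)\|\le6^qCe^{-\kappa_0\tau/2}$. Hence $q$ must grow at least linearly in $\tau$. •

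## IV. EXAMPLES

The first example has explicit constants and attains both terms of the bound for the relaxed fit. The second treats the two plants of [1].

**Example 1** (A scalar plant). Let $a\ge0$ be an integer, $\sigma<1$, $x_0=1$, and
$$\dot x=ax+\tfrac12x^2+u,\qquad\gamma(x)=-(a+1)x-\tfrac32x^2.$$
The closed loop is $\dot x=-x-x^2$. Before an event, $x$ stays positive and $\dot x\le-(1-\sigma)x$, so (A2) holds. We have
$$\hat x(t)=\frac1{2e^t-1}=\sum_{k\ge1}2^{-k}e^{-kt},\qquad\psi(t):=\frac1{\Psi(t,0)}=\frac{e^{-at}}{2-e^{-t}}.$$
Thus $\kappa=1$ and (A3) holds. The pole at $-\ln2$ gives $y=y_1=\sqrt{\ln2}$. We claim that
$$\lim_{\tau\to\infty}\frac{p^*(\tau,\tau)}{\tau^{3/2}}=\frac1{2\sqrt{\ln2}}\times\begin{cases}1+a,&\text{pinned fit},\\ \max\{1,(1+a)/2\},&\text{relaxed fit}.\end{cases}$$

Theorem 6 gives everything except the lower bound for the relaxed fit with $a\ge2$. For this, take $1<\omega<(1+a)/2$ and $c=1$ in (7). Suppose $t_1(p,\tau)\ge\tau$ for arbitrarily large $\tau$. The deviation satisfies
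$$\tfrac d{dt}(\psi\delta)=\psi\big(\tfrac12\delta^2+r_p\big)\ge\psi r_p.$$
Both $\psi$ and $-\hat u-2^{1-a}\psi$ are nonnegative combinations of the functions $e^{-kt}$, $k\ge1$. By Rodrigues' formula, the sign of $\langle e^{-kt},\ell_j\rangle$ does not depend on $k$. Hence
$$\psi(\tau)\delta(\tau)\ge\sum_{j>p}\langle\psi,\ell_j\rangle\langle-\hat u,\ell_j\rangle\ge2^{1-a}\sum_{j>p}\langle\psi,\ell_j\rangle^2\ge e^{-2\omega\tau-o(\tau)}.$$
The last step is Lemma 2 applied to $\psi$. On the other hand, Lemma 5 bounds the left side by $e^{-(1+a)\tau+o(\tau)}$. This contradicts $2\omega<1+a$ and proves the claim.

For every integer $a\ge1$, any fixed $\eta>0$ therefore asymptotically halves the critical degree.

**Example 2** (Lorenz and Van der Pol models). The controlled Lorenz model of [1] has $\gamma(x)=-38x_1-\frac12x_2$ and $a=(\sqrt{1201}-11)/2$. Its ideal closed loop is
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=-10x_1-\tfrac32x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3.$$
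Assumption (A1) holds, and the Lyapunov function $\|x\|^2$ gives (A2) for $\sigma<3/2$. Along the ideal trajectory, $\hat u=-\frac{77}2x_1-\frac1{20}\dot x_1$. So $x_1$, $x_2$ and $x_3$ extend in turn to every $\mathcal P_v$ to which $\hat u$ extends. In particular, $y_1=y$.

Complex singularities of the Lorenz equations are studied in [16]. We need only their existence, which we prove for every $x_0$ off the $x_3$-axis using Nevanlinna theory [17]. Suppose the trajectory is entire. Then $x_1$ is transcendental, since it is nonzero and tends to zero. Call a Nevanlinna function *small* if it is of lower order than the characteristic of $x_1$, outside a set of radii of finite measure.

The first two equations express $x_3$ as a linear combination of $1$, $\dot x_1/x_1$ and $\ddot x_1/x_1$. By the lemma on the logarithmic derivative, the entire function $x_3$ has small characteristic. So does $g:=x_1x_2=\dot x_3+\frac83x_3$.

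If $g\not\equiv0$, the zeros of $x_1$ have small counting function. The identity $x_1^{-2}=(1+\dot x_1/(10x_1))/g$ shows that the proximity function of $1/x_1$ is small as well. This contradicts the first main theorem. Hence $x_2\equiv0$, which forces $x_3\equiv-10$ and violates the third equation.

Thus, for every initial state off the $x_3$-axis,
$$0<\limsup_{\tau\to\infty}\frac{p^*(\tau,\tau)}{\tau^{3/2}}<\infty.$$
In the Van der Pol example of [1], a polynomial feedback makes the closed loop linear. There $\hat u$ is an exponential polynomial, and Remark 9 gives $p^*(\tau,\tau)=O(\tau)$ for small $\sigma$. The two examples therefore obey different laws.

## V. CONCLUSION

For disturbance-free analytic systems satisfying (A1) and (A2), a complex-time singularity of the predicted input makes the critical degree of least-squares ETPC grow like $\tau^{3/2}$, in the sense of the upper limit. We bounded the constant in general and identified it in three cases. We also showed that another choice of coefficients restores linear growth, and that a finite basis can give an infinite IET on compact subsets of the region of attraction.

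These results concern one packet with exact coefficients. The general constant for the relaxed fit when $ay>\kappa y_1$ remains open, as does the existence of the limit without an isolated singularity. The effects of persistent disturbances and quantization are further directions.
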